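# Probably approximately optimal satisficing strategies with relative error

Claude

*Autonomous unpublished manuscript*

## Abstract

A satisficing search strategy performs costly probabilistic experiments until their outcomes settle a question. Greiner and Orponen showed how to learn, from samples, a strategy whose expected cost exceeds the optimum by at most $\varepsilon$. Their sample size, like its later refinements, grows with the worst-case cost of a search, which can exceed the expected cost by an arbitrary factor. We remove this dependence for decision structures in which strategies can be interleaved. These include all and-or trees and all instances of stochastic Boolean function evaluation. With $n$ experiments, $O((n+\ln(1/\delta))/\gamma^2)$ trials of each yield, with probability $1-\delta$, a strategy within a *factor* $1+\gamma$ of optimal, whatever the costs and success probabilities. The reason is a new sensitivity result: optimizing for a distribution at total variation distance $\eta$ from the true one loses only a factor $1+O(\eta)$, although the two optimal costs may be arbitrarily far apart. We also bound the number of samples needed to "learn while doing" in tree-like structures. Both bounds are optimal up to constant factors.

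## 1. Introduction

An engineer has to certify pumps. Two quick checks, `pressure` and `noise`, cost one unit each, and either can clear a pump. If neither does, the pump must be taken apart, at a cost of $10^6$ units. Suppose that `pressure` clears all but one pump in a million, while `noise` clears half of them. Then starting with `pressure` costs about $1.5$ units per pump, and starting with `noise` costs $2$.

How many pumps must an engineer who does not know these rates examine, in order to get within ten percent of the optimum? The main theorem of Greiner and Orponen [4, Theorem 10] prescribes more than $10^{14}$. Indeed, any method that estimates the expected costs needs on the order of a million, because a third of the optimal cost comes from an event that rare. Yet a few dozen pumps reveal the right order. Here the explanation is simple: the rare expense is the same for both orders. In a general search problem, different strategies meet different rare expenses, and no such cancellation is apparent.

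The bound of [4] has since been sharpened considerably [5,7]. Let $C_{\max}$ be the worst-case cost and OPT the optimal expected cost. The strongest general result we know, due to Harada, Kawase and Sumita [7], corresponds to

$$\tilde O\left(\frac{C_{\max}}{\mathrm{OPT}}\cdot\frac{n}{\gamma^2}\right)$$

samples for relative error $\gamma$. The first factor is unbounded even for $n=3$. This paper shows that it can be deleted when every experiment can be observed, and determines what replaces it when experiments have preconditions.

Section 2 recalls the model and introduces "mergeable" decision structures. Section 3 gives the algorithm, the sensitivity lemma, the sample bounds and the matching lower bounds. It also shows that the results fail without mergeability. Section 4 discusses earlier work, and Appendix A contains the proofs.

## 2. Framework

### 2.1. Decision structures

Apart from Definition 3, the model is that of [4]. A *labeled experiment* is a pair $\langle e+\rangle$ or $\langle e-\rangle$, recording a success or a failure. We write $\sigma\cdot\tau$ for concatenation, and $\sigma\sqsubseteq\tau$ if $\sigma$ is a subsequence of $\tau$.

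**Definition 1** (*Decision structures*). A decision structure $G=\langle W,F,R,c\rangle$ has four parts.

- $W$ is a set of $n$ experiments.
- The relation $F(\sigma,e)$ says that $e$ may follow the labeled sequence $\sigma$. A sequence that obeys $F$ and repeats no experiment is a *legal labeled experiment sequence* (*lles*).
- $R$ maps each lles to success, failure or undecided. In the first two cases the lles is *conclusive*, and its extensions have the same result.
- $c$ gives each lles a nonnegative cost, which does not decrease under extension. The largest such cost is $C_{\max}$.

**Definition 2** (*Tree-like structures*). $G$ is *tree-like* if each $e$ has a lles $\mathrm{path}(e)$ such that $F(\sigma,e)$ holds exactly when $\mathrm{path}(e)\sqsubseteq\sigma$. It is *unconstrained* if all these paths are empty.

We shall need to pursue two lines of inquiry side by side. Call two lles *compatible* if no experiment has opposite labels in them. A *merge* of two compatible lles is obtained by interleaving them, keeping the order within each, and deleting the second occurrence of any experiment.

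**Definition 3** (*Mergeable structures*). $G$ is *mergeable* if $c(\langle\rangle)=0$ and the following hold.

- **(M1)** Every merge $\tau$ of compatible lles $\sigma,\sigma'$ is a lles, and it is conclusive if $\sigma$ or $\sigma'$ is.
- **(M2)** Every such merge satisfies $c(\tau)\le c(\sigma)+c(\sigma')$.
- **(M3)** The price of an experiment is known before it is performed: $c(\sigma\cdot\langle e+\rangle)=c(\sigma\cdot\langle e-\rangle)$.

For example, suppose that availability and conclusiveness depend only on the set of outcomes observed, and persist as this set grows. Suppose also that the cost is an additive, or merely subadditive, function of the set of experiments performed, and is zero on the empty set. Then $G$ is mergeable.

This covers all the and-or trees of [4], with arbitrary arc costs and intermediate experiments. It also covers stochastic Boolean function evaluation [2], in which an arbitrary Boolean function is evaluated by buying its input bits. The latter structures are unconstrained.

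### 2.2. Satisficing search strategies

**Definition 4** (*Strategies*). A *strategy* $\Theta$ is a binary tree whose internal nodes carry experiments and whose arcs carry outcomes. Each path from the root to a leaf is a conclusive lles with no conclusive proper prefix. For an outcome vector $x\in\{+,-\}^W$, the *run* $\Theta(x)$ is the path that agrees with $x$.

We assume that $G$ has at least one strategy. Condition (M1) then has two useful consequences.

- **(S1)** A legal subsequence $\sigma'$ of an inconclusive lles $\sigma$ is inconclusive, because $\sigma$ is a merge of $\sigma$ and $\sigma'$.
- **(S2)** An unfinished search can always be finished, by following any fixed strategy and reusing the outcomes already known.

### 2.3. Optimal strategies

The experiments are independent, with success probabilities $p\in[0,1]^W$. We use $p$ also for the resulting distribution of $x$. For a set or sequence $\sigma$ of labeled experiments, $p(\sigma)$ is the probability that $x$ agrees with $\sigma$.

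**Definition 5** (*Optimizing functions*). The expected cost of $\Theta$ is $C_p(\Theta)=E_p[c(\Theta(x))]$. An *optimizing function* returns a strategy $\Theta_p=\mathrm{OSS}(G,p)$ that minimizes $C_p$. For the true vector $p$, we write $\mathrm{OPT}=C_p(\Theta_p)$.

As in [4], we take an exact optimizing function as given. One always exists, and efficient ones are known for several classes of structures [3,14].

## 3. The relative PAO algorithm

### 3.1. The relative PAO task

Given $G$ and $\gamma,\delta\in(0,1]$, the learner draws independent samples from the unknown distribution $p$. It must return a strategy $\hat\Theta$ such that

$$\Pr\big[C_p(\hat\Theta)\le(1+\gamma)\,\mathrm{OPT}\big]\ge1-\delta. \tag{1}$$

Our algorithm RPAO keeps the outline of the PAO algorithm of [4]. We change the number of trials, and smooth the estimates by Laplace's rule.

> **Algorithm RPAO**
>
> 1. Gather statistics. Let $tot(e)$ be the number of trials of $e$, and $suc(e)$ the number of successes.
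> 2. For each $e\in W$, set $q_e\leftarrow(suc(e)+1)/(tot(e)+2)$.
> 3. Return $\hat\Theta=\mathrm{OSS}(G,q)$.

Three ways of carrying out step 1 are given below. Throughout, $K=2^{21}$. We have not tried to optimize constants.

### 3.2. Sample complexity

The usual analysis shows that $C_q(\Theta)$ is close to $C_p(\Theta)$. At our sample sizes this is false, as the pumps illustrate. The next lemma instead compares the two *strategies* directly.

Let $d_{\rm TV}(p,q)$ be the total variation distance between the two distributions on $\{+,-\}^W$. Define

$$h_e^2=1-\sqrt{p_eq_e}-\sqrt{(1-p_e)(1-q_e)},\qquad H(\sigma)=\sum_{e\text{ occurring in }\sigma}h_e^2 .$$

Thus $h_e^2$ is the squared Hellinger error of the estimate for $e$.

**Lemma 6.** *Let $G$ be mergeable, $p\in[0,1]^W$ and $q\in(0,1)^W$. Let $X$ and $Y$ be the costs of the runs $\Theta_q(x)$ and $\Theta_p(x)$, and let $\omega$ be the set of labeled experiments occurring in either run. Put*

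$$\Delta=C_p(\Theta_q)-C_p(\Theta_p),\qquad S=C_p(\Theta_q)+C_p(\Theta_p).$$

*Then*

(a) $\Delta\le 8\,d_{\rm TV}(p,q)\,S$;

(b) $\Delta\le 36\sqrt{S\cdot E_p[(X+Y)H(\omega)]}$.

In particular, if $\eta=d_{\rm TV}(p,q)<1/8$, then

$$C_p(\Theta_q)\le\frac{1+8\eta}{1-8\eta}\,\mathrm{OPT}.$$

The idea of the proof is as follows. For each threshold $u>0$ we build a hybrid strategy. It tries to follow $\Theta_p$ when the likelihood ratio $p(\omega)/q(\omega)$ exceeds $u$, and $\Theta_q$ otherwise. Under $q$, no hybrid beats $\Theta_q$. Integrating these inequalities over $u$ turns expectations under $q$ into expectations under $p$.

A hybrid cannot foresee $\omega$, so it sometimes works on the wrong strategy. However, it does so only for thresholds lying between the current likelihood ratio and the final one, and it then wastes only the work done so far.

Both parts of the lemma call for estimates with small total Hellinger error.

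**Lemma 7.** *Suppose that, independently for each $e$, the count $tot(e)$ has distribution $\mathrm{Bin}(m,r_e)$ and, given this count, $suc(e)$ has distribution $\mathrm{Bin}(tot(e),p_e)$. Then, with probability at least $1-\delta$,*

$$\sum_e r_eh_e^2\le\frac{48\,(n+\ln(1/\delta))}{m}.$$

The simplest setting is that of *fully labeled* samples, each of which reveals all $n$ outcomes.

**Theorem 8.** *For every mergeable $G$ and every $p$, RPAO satisfies (1) when given*

$$m\ge K\,\frac{n+\ln(1/\delta)}{\gamma^2}$$

*fully labeled samples.*

### 3.3. "Learning while doing"

Now suppose that the learner must process each sample with a strategy, and sees only the resulting run. In particular, it must respect the precedence constraints and stop as soon as the result is known.

*Tree-like structures:* A *direct strategy* $\Theta_e$ follows $\mathrm{path}(e)$ for as long as the outcomes allow, and performs $e$ if it reaches the end of that path. Following [4], we assume that one is supplied for each $e$. It performs $e$ with probability $\rho(e)=p(\mathrm{path}(e))$, and no strategy does so with greater probability.

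> **Gathering statistics with direct strategies**
>
> For each $e\in W$, run $\Theta_e$ on $m$ new samples. Compute $tot(e)$ and $suc(e)$ from these $m$ runs.

Let $\rho_*$ be the least nonzero value of $\rho(e)$. The following theorem strengthens [4, Theorem 10] for mergeable structures.

**Theorem 9.** *Let $G$ be mergeable and tree-like, and let RPAO gather its statistics with direct strategies, using $nm$ samples in all.*

(a) *The guarantee (1) holds if*

$$m\ge K\kappa\,\frac{n+\ln(1/\delta)}{\gamma^2},\qquad\text{where }\ \kappa=\min\left\{\frac1{\rho_*},\ \frac{C_{\max}}{\mathrm{OPT}}\right\}.$$

*If $\mathrm{OPT}=0$, we take $\kappa=1/\rho_*$.*

(b) *For $\varepsilon>0$, we have $C_p(\hat\Theta)\le\mathrm{OPT}+\varepsilon$ with probability at least $1-\delta$ if*

$$m\ge K\,(n+\ln(1/\delta))\,\frac{C_{\max}(\mathrm{OPT}+\varepsilon)}{\varepsilon^2}.$$

Since $\kappa\le1/\rho_*$, part (a) gives a sample size that works for all costs.

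Part (b) shows that nothing is lost on the original task. For $\varepsilon\le C_{\max}$, the procedure of [4] draws at least $2(nC_{\max}/\varepsilon)^2\ln(2n/\delta)$ samples, and up to order $n$ times as many. Even with OPT replaced by $C_{\max}$, our total is at most a constant times the smaller of these figures.

The learner need not know $\rho_*$ if every $\rho(e)$ is positive. It can run $\Theta_e$ until $e$ has been performed $m$ times, with $m$ as in Theorem 8. The estimates then have the same distribution as in that theorem, so (1) holds. The expected number of samples is $m\sum_e1/\rho(e)$.

*Unconstrained structures:* Here $\rho_*=1$, and Theorem 9 uses about $n^2/\gamma^2$ samples. Nearly a factor $n$ can be saved by aiming at many poorly known experiments at once.

> **Gathering statistics adaptively**
>
> Set $L=3+\ln(4nN/\delta)$, and repeat the following $N$ times.
>
> 1. From the current counts, compute $q$ and the weights $b(e)=L/(tot(e)+1)$.
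> 2. Choose a strategy $\Theta$ that maximizes $E_q\big[\min\{1,\sum_{e\text{ in }\Theta(x)}b(e)\}\big]$.
> 3. Run $\Theta$ on a new sample, and update the counts of all experiments performed.

**Theorem 10.** *Let $G$ be mergeable and unconstrained. With adaptive gathering, RPAO satisfies (1) whenever $N\ge2^{27}nL(1+\ln N)/\gamma^2$. Hence $\tilde O(n/\gamma^2)$ samples suffice, with logarithmic factors that involve only $n$, $\gamma$ and $\delta$.*

This is a bound on samples only. We do not claim that step 2 can be done in polynomial time.

*Limits to improvement:* Theorem 8 and the cost-independent bound of Theorem 9(a) are optimal up to constant factors, already for and-or trees.

**Theorem 11.** *There is a constant $K_0>0$ such that the following hold for all even $k\ge2$ and all $\gamma\le1/320$, $\delta\le1/10$ and $0<\rho\le1/2$.*

(a) *For a conjunction of $n=k$ unit-cost experiments, any learner that satisfies (1) for every $p$ needs at least $K_0(n+\ln(1/\delta))/\gamma^2$ fully labeled samples.*

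(b) *There is an and-or tree with $n=2k+1$ experiments on which any learner that learns while doing, and satisfies (1) for every $p$ with $\rho_*=\rho$, needs at least*

$$K_0\,\frac{n\,(n+\ln(1/\delta))}{\rho\,\gamma^2}$$

*samples.*

Part (a) also shows that Theorem 10 is optimal up to logarithmic factors. Part (b) shows that preconditions really cost an extra factor $n$, even when $\rho_*=1/2$.

Finally, the additive theorem of [4] applies to all tree-like structures, whereas ours requires mergeability. For a cost-independent bound, none of the three conditions can simply be dropped.

**Proposition 12.** *Omit any one of (M1), (M2) and (M3). Then for every $M\ge3$ there is an unconstrained structure with $n\le3$ that satisfies the other two conditions, and on which achieving (1) for every $p$, with $\gamma=1$ and $\delta=1/4$, requires at least $M/4$ fully labeled samples.*

## 4. Conclusion

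The model, the plan of optimizing for estimated probabilities, direct strategies, and the weighting of errors by $\rho(e)$ all come from Greiner and Orponen [4]. We have added three things. First, optimal strategies for mergeable structures are stable in a multiplicative sense. Second, they can therefore be learned to relative error $\gamma$ from a number of samples that does not depend on the costs. Third, that number is now known up to constant factors in both sampling protocols of [4].

The closest later work concerns stochastic optimization over unknown product distributions. The results of Guo, Huang, Tang and Zhang [5], proved with the Hellinger distance, give additive error $\varepsilon$ from $\tilde O(nC_{\max}^2/\varepsilon^2)$ fully labeled samples. They also obtain relative guarantees for particular problems, such as the i.i.d. prophet inequality. Learning while doing, now called semi-bandit feedback, was studied for monotone problems in [1,8,15] and for $k$-of-$n$ testing in [6]. Earlier, Kaplan, Kushilevitz and Mansour [10] studied online evaluation with attribute costs, mainly for disjunctions.

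Harada, Kawase and Sumita [7] dispense with monotonicity. In our notation their refined regret bound over $T$ rounds is $\tilde O(\sqrt{nT\,C_{\max}\mathrm{OPT}}+nC_{\max})$, which gives the sample size quoted in Section 1. Theorems 8 and 10 remove its factor $C_{\max}/\mathrm{OPT}$. For fixed $\delta$, Theorem 9 replaces that factor by $n/\rho_*$, which is the best possible cost-independent substitute. Regret bounds also control the cost incurred during learning, which our results, like those of [4], do not.

Several of our tools are borrowed. Lemma A.1 is a truncated form of Jayram's chain rule [9], which Zhuo and Nagarajan [15] applied to probing policies. Interleaving two procedures on doubling budgets is a standard device in online algorithms. The adaptive gathering rule follows the idea of reward-free exploration [11]. The lower bound combines a hidden set of slightly better tests, as also used in [6], with the best-arm construction of [13]. To our knowledge, Lemma 6 and its proof by likelihood-ratio thresholds are new. That proof uses the exact optimality of $\Theta_q$, and we leave open whether approximate optimizing functions admit a similar result.

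## Appendix A. Proofs

For distributions $P,Q$ on a finite set, let $h^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$. We use the following standard facts. The distance $h$ is a metric, $h^2$ is subadditive over products, and

$$h^2\le d_{\rm TV}\le\sqrt2\,h,\qquad 2h^2\le\mathrm{KL}.$$

For $0\le f\le1$, the triangle inequality for the vectors $\sqrt{fP}$ and $\sqrt{fQ}$ gives

$$\left|\sqrt{E_Pf}-\sqrt{E_Qf}\right|\le\sqrt2\,h(P,Q). \tag{A.1}$$

We write $\mathrm{kl}(a,b)$ for the KL divergence between Bernoulli distributions. It is at most $(a-b)^2/(b(1-b))$.

**Lemma A.1.** *Consider a decision tree that performs each experiment at most once on any path. Let $P$ and $Q$ be the distributions of its path $\sigma$ under $p$ and $q$. Then*

$$h^2(P,Q)\le10\,E_P\min\{1,H(\sigma)\}.$$

**Proof.** By continuity we may assume $p,q\in(0,1)^W$.

Suppose first that $H\le1$ on every path. Pad all paths to length $n$ with void steps. Let $Z_j$ be the ratio of the $q$-probability to the $p$-probability of the first $j$ outcomes. Let $d_j=h_e^2$ if step $j$ performs $e$, and $d_j=0$ if the step is void. The first $j-1$ outcomes determine $d_j$.

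Under $P$, the sequence $Z_j$ is a martingale, and $\sqrt{Z_j}$ has conditional mean $(1-d_j)\sqrt{Z_{j-1}}$. Hence $(\sqrt{Z_j}-1)^2$ is a submartingale, with final mean $2h^2(P,Q)$. Telescoping and using $s\le2+(s-1)^2/4$, we obtain

$$\begin{aligned}
h^2(P,Q)=\sum_jE_P\big[d_j\sqrt{Z_{j-1}}\big]
&\le2E_PH+\tfrac14E_P\big[H\,(\sqrt{Z_n}-1)^2\big]\\
&\le2E_PH+\tfrac12h^2(P,Q).
\end{aligned}$$

Thus $h^2(P,Q)\le4E_PH$ in this case.

In general, cut each path just before its sum would exceed $1$. Let $U$ be the event that the path is cut, let $h_0$ be the Hellinger distance for the cut tree, and put $g=E_P\min\{1,H\}$. Then $P(U)\le g$ and $h_0^2\le4g$. The Cauchy–Schwarz inequality and (A.1) give

$$\begin{aligned}
h^2(P,Q)&\le h_0^2+\sqrt{P(U)Q(U)}\\
&\le h_0^2+P(U)+\sqrt{2P(U)}\,h_0\le2h_0^2+\tfrac32P(U)\le10g.\qquad\square
\end{aligned}$$

**Proof of Lemma 6.** Write $A=\Theta_q$ and $B=\Theta_p$, and let $\Lambda(\sigma)=p(\sigma)/q(\sigma)$.

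Every vector that agrees with $\omega(x)$ produces the same two runs as $x$. So $X$ and $Y$ are functions of $\omega$, and every function $f$ satisfies

$$E_q[\Lambda(\omega)f(\omega)]=E_p[f(\omega)]. \tag{A.2}$$

For $k\in\mathbb Z$, let $A_k$ be the longest prefix of $A(x)$ of cost at most $2^k$. By (M3), if $\sigma$ is a possible value of $A_k$, then $A_k=\sigma$ exactly when $x$ agrees with $\sigma$. Moreover, $X>2^k$ exactly when $A_k$ is inconclusive. Define $B_k$ in the same way.

*The hybrid strategies.* Fix $u>0$. The strategy $\Theta^u$ maintains a prefix $\alpha$ of $A(x)$ and a prefix $\beta$ of $B(x)$, both initially empty. A *move* extends one of them by its next experiment. That experiment is performed unless its outcome is already known.

The sequence actually performed is a merge of $\alpha$ and $\beta$, so it is legal by (M1). The strategy stops as soon as this sequence is conclusive. By (M1) again, both prefixes can be extended until then.

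Let $t_A$ be the cost that $\alpha$ would have after its next extension, and define $t_B$ likewise. Both are known by (M3). We say that

- $A$ *claims* the move if $t_A=0$, or if $\Lambda(A_k)\le u$ for the integer $k$ with $2^k<t_A\le2^{k+1}$;
- $B$ *claims* the move if $t_B=0$, or if $\Lambda(B_k)>u$ for the integer $k$ with $2^k<t_B\le2^{k+1}$.

These conditions use only known outcomes, since the relevant $A_k$ and $B_k$ are prefixes of $\alpha$ and $\beta$. The move goes to a claimant. If there is none, it goes to the side with the smaller value of $t$. Ties favor $A$ in both cases. This defines a strategy for $G$.

*The cost of a hybrid.* Call a prefix $\sigma$ *misleading* if exactly one of $\Lambda(\sigma)$ and $\Lambda(\omega)$ exceeds $u$. Let $\chi_u(\sigma)$ be the indicator of this, and put

$$M_u=\sum_{k\in\mathbb Z}2^{k+1}\Big(\mathbf 1\{X>2^k\}\chi_u(A_k)+\mathbf 1\{Y>2^k\}\chi_u(B_k)\Big).$$

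We claim that, for every $x$,

$$c(\Theta^u(x))\le X+(Y-X)\,\mathbf 1\{\Lambda(\omega)>u\}+M_u. \tag{A.3}$$

By (M2), the left side is at most $c(\alpha)+c(\beta)$, for the final prefixes $\alpha$ and $\beta$.

Suppose $\Lambda(\omega)>u$. Since $c(\beta)\le Y$, it suffices to show $c(\alpha)\le M_u$. Assume $c(\alpha)>0$, and consider the last move of $A$, at which $t_A=c(\alpha)$. There are two possibilities.

- $A$ claimed that move. Take $k$ with $2^k<t_A\le2^{k+1}$. Then $A_k$ is misleading and $X>2^k$, so $M_u\ge2^{k+1}\ge t_A$.
- Neither side claimed it, and $t_A\le t_B$. Take $k$ with $2^k<t_B\le2^{k+1}$. Then $\Lambda(B_k)\le u$, so $B_k$ is misleading. Also $Y>2^k$, so $M_u\ge t_B\ge t_A$.

Suppose instead that $\Lambda(\omega)\le u$. Then $c(\alpha)\le X$. If $c(\beta)>0$, consider the last move of $B$. If $B$ claimed it, the corresponding $B_k$ is misleading. Otherwise neither side claimed it, $t_B\le t_A$, and the $A_k$ corresponding to $t_A$ is misleading. In both cases $c(\beta)=t_B\le M_u$. This proves (A.3).

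*Integrating over the threshold.* Since $A$ is optimal for $q$, we have $C_q(A)\le C_q(\Theta^u)$. With (A.3), this gives

$$E_q\big[(X-Y)\mathbf 1\{\Lambda(\omega)>u\}\big]\le E_q[M_u].$$

Integrate over $u\in(0,\infty)$. By (A.2), the left side becomes $E_p[X-Y]=\Delta$. On the right we use

$$\int_0^\infty\chi_u(\sigma)\,du=|\Lambda(\omega)-\Lambda(\sigma)|.$$

For a possible value $\sigma$ of $A_k$ or $B_k$, define

$$\eta(\sigma)=\tfrac12\sum_{\omega\supseteq\sigma}\big|p(\omega\setminus\sigma)-q(\omega\setminus\sigma)\big|,$$

where the sum is over the possible values of $\omega$. This is the total variation distance between the distributions of $\omega\setminus\sigma$ under $p$ and $q$, when the outcomes in $\sigma$ are held fixed. For a possible value $\sigma$ of $A_k$, independence gives

$$E_q\big[\mathbf 1\{A_k=\sigma\}\,|\Lambda(\omega)-\Lambda(\sigma)|\big]=\sum_{\omega\supseteq\sigma}\big|p(\omega)-p(\sigma)q(\omega\setminus\sigma)\big|=2p(\sigma)\eta(\sigma).$$

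The same identity holds for $B_k$. Therefore

$$\Delta\le\sum_{k\in\mathbb Z}2^{k+2}E_p\Big[\mathbf 1\{X>2^k\}\eta(A_k)+\mathbf 1\{Y>2^k\}\eta(B_k)\Big]. \tag{A.4}$$

*The two bounds.* For every $t\ge0$,

$$\sum_k2^{k+2}\mathbf 1\{t>2^k\}\le8t. \tag{A.5}$$

With $\sigma$ fixed, $\omega\setminus\sigma$ is a function of the remaining outcomes. Hence $\eta(\sigma)\le d_{\rm TV}(p,q)$, and (A.4) and (A.5) give part (a).

The set $\omega\setminus\sigma$ is also produced by a decision tree: run $A$ and then $B$, skipping all known outcomes. Lemma A.1 therefore gives

$$\eta(\sigma)^2\le20\,E_p\big[\min\{1,H(\omega\setminus\sigma)\}\,\big|\,\sigma\big], \tag{A.6}$$

where conditioning on $\sigma$ means fixing its outcomes.

Now apply the Cauchy–Schwarz inequality to (A.4), over $k$ and $x$ together. If each $\eta$ is replaced by $1$, the right side is at most $8S$. If each $\eta$ is replaced by $\eta^2$, it is at most $160\,E_p[(X+Y)H(\omega)]$. This last bound uses (A.5), (A.6), and the fact that $A_k$ and $B_k$ determine their respective indicators. Since $\sqrt{8\cdot160}<36$, part (b) follows. $\square$

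**Proof of Lemma 7.** First fix a number $j\ge1$ of trials of $e$, and let $\bar p$ be the observed frequency of success. Since $|\bar p-q_e|\le1/(j+2)$, the triangle inequality for $h$ gives

$$h_e^2\le\mathrm{kl}(\bar p,p_e)+\frac2{j+2}.$$

The Chernoff bound states that $\Pr[j\,\mathrm{kl}(\bar p,p_e)\ge z]\le2\exp(-z)$. Hence, for $z>0$,

$$\Pr[jh_e^2\ge z]\le2\exp(2-z). \tag{A.7}$$

This also holds trivially for $j=0$.

Put $\mu=mr_e$ and $V_e=\mu h_e^2$, so that $V_e\le\mu$. For $0<z\le\mu$,

$$\begin{aligned}
\Pr[V_e\ge z]&\le\Pr[tot(e)<\mu/2]+\Pr[tot(e)\,h_e^2\ge z/2]\\
&\le\exp(-\mu/8)+2\exp(2-z/2)\le16\exp(-z/8).
\end{aligned}$$

Integrating this tail bound gives $E\exp(V_e/16)\le17<\exp(3)$. The $V_e$ are independent. By Markov's inequality, $\sum_eV_e\le16(3n+\ln(1/\delta))$ with probability at least $1-\delta$. $\square$

The next three proofs use the following observation. For $\gamma\le1$,

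$$\Delta\le\frac\gamma3\,S\quad\Longrightarrow\quad C_p(\Theta_q)\le\frac{1+\gamma/3}{1-\gamma/3}\,\mathrm{OPT}\le(1+\gamma)\,\mathrm{OPT}. \tag{A.8}$$

**Proof of Theorem 8.** Apply Lemma 7 with every $r_e=1$. With probability at least $1-\delta$,

$$d_{\rm TV}(p,q)^2\le2\sum_eh_e^2\le96\gamma^2/K\le(\gamma/24)^2 .$$

Lemma 6(a) and (A.8) complete the proof. $\square$

**Proof of Theorem 9.** The strategy $\Theta_e$ performs $e$ exactly when the sample agrees with $\mathrm{path}(e)$. This event is independent of the outcome of $e$, and different experiments use different samples. So Lemma 7 applies with $r_e=\rho(e)$. With probability at least $1-\delta$,

$$\zeta:=\sum_e\rho(e)h_e^2\le48(n+\ln(1/\delta))/m.$$

Fix estimates with this property. Under $p$, an experiment with $\rho(e)=0$ is almost surely never performed, so $H(\omega)\le\zeta/\rho_*$ almost surely. Also $E_pH(\omega)\le2\zeta$, since each of the two strategies performs $e$ with probability at most $\rho(e)$. As $X+Y\le2C_{\max}$, we get

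$$E_p[(X+Y)H(\omega)]\le\min\{\zeta S/\rho_*,\ 4C_{\max}\zeta\}. \tag{A.9}$$

(a) Since $S\ge2\,\mathrm{OPT}$, the right side of (A.9) is at most $2\kappa\zeta S$. Lemma 6(b) gives

$$\Delta\le36\sqrt{2\kappa\zeta}\,S\le36\sqrt{96/K}\,\gamma S\le\gamma S/3,$$

and (A.8) applies.

(b) We have $S=2\,\mathrm{OPT}+\Delta$. If $\Delta>0$, then Lemma 6(b) and (A.9) give

$$\frac{\Delta^2}{2\,\mathrm{OPT}+\Delta}\le5184\,C_{\max}\zeta\le\frac{\varepsilon^2}{2\,\mathrm{OPT}+\varepsilon}.$$

The left side is strictly increasing in $\Delta$, so $\Delta\le\varepsilon$. $\square$

**Proof of Theorem 10.** For the final estimates, let

$$g=\max_\Theta E_p\min\{1,H(\Theta(x))\}.$$

We first show that it suffices for $g$ to be small, and then bound $g$.

Fix a possible value $\sigma$ of $A_k$ or $B_k$, and let $\Theta\in\{A,B\}$. Let $\Theta'$ simulate $\Theta$, taking the outcomes listed in $\sigma$ as given and performing only the other experiments. This is legal because $G$ is unconstrained. By (S1), the performed sequence is inconclusive as long as the simulated one is. By (S2), $\Theta'$ can be completed to a strategy. Consequently

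$$E_p\big[\min\{1,H(\Theta(x)\setminus\sigma)\}\,\big|\,\sigma\big]\le g.$$

Adding these bounds for $A$ and $B$ in (A.6) gives $\eta(\sigma)^2\le40g$. By (A.4) and (A.5), $\Delta\le8\sqrt{40g}\,S$. In view of (A.8), it is enough to prove $g\le\gamma^2/23040$.

The successive trials of each experiment may be read from an independent Bernoulli sequence drawn in advance. Apply (A.7) with $z=L-1$ to every $e$ and every $j\le N$. With probability at least $1-\delta/2$, we then have $h_e^2\le b(e)$ for all $e$ at all times. Call this event $\mathcal E$.

Let $b_t$, $q_t$ and $\Theta_t$ be the weights, estimates and strategy of round $t$. For a probability vector $r$, put

$$g_t^r(\Theta)=E_r\min\Big\{1,\sum_{e\text{ in }\Theta(x)}b_t(e)\Big\}.$$

On $\mathcal E$, apply Lemma A.1 in both directions. It bounds the squared Hellinger distance between the runs of $\Theta$ under $p$ and $q_t$ by $10\min\{g_t^p(\Theta),g_t^{q_t}(\Theta)\}$. By (A.1), each of these two numbers is at most $(1+\sqrt{20})^2<30$ times the other. The weights never increase, so on $\mathcal E$ every round $t$ satisfies

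$$g\le\max_\Theta g_t^p(\Theta)\le30\,g_t^{q_t}(\Theta_t)\le900\,g_t^p(\Theta_t). \tag{A.10}$$

Let $f_t\in[0,1]$ be the truncated sum of weights on the run actually observed in round $t$. Given the past, its mean is $g_t^p(\Theta_t)$. The $j$th trial of an experiment has weight $L/j$, so $\sum_tf_t\le nL(1+\ln N)$.

Since $\exp(-f)\le1-f/2$ on $[0,1]$, the variable $\exp\big(\sum_t(g_t^p(\Theta_t)/2-f_t)\big)$ has mean at most $1$. Thus, with probability at least $1-\delta/2$,

$$\sum_tg_t^p(\Theta_t)\le2\sum_tf_t+2\ln(2/\delta)\le4nL(1+\ln N).$$

Averaging (A.10) over $t$ shows that, with probability at least $1-\delta$,

$$g\le3600\,nL(1+\ln N)/N\le\gamma^2/23040.\qquad\square$$

**Proof of Theorem 11.** For (a), take the conjunction of unit-cost experiments $y_1,\dots,y_k$, with unknown failure probabilities $f_1,\dots,f_k$. A strategy is an order $\pi$, and its expected cost is

$$J(\pi)=\sum_{j=0}^{k-1}\ \prod_{i\le j}(1-f_{\pi(i)}).$$

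Exchanging the entries in positions $j$ and $j+1$ lowers $J$ by

$$(f_{\pi(j+1)}-f_{\pi(j)})\prod_{i<j}(1-f_{\pi(i)}). \tag{A.11}$$

For (b), take a top experiment $r$ with conjunctive children $z_1,\dots,z_k$, and give each $z_i$ the single child $y_i$. The experiments $r$ and $z_i$ are free, and succeed with probabilities $2\rho$ and $1/2$ respectively. Then $\rho_*=\rho$, and the first failure ends any run.

A strategy for this tree that orders the $y_i$ according to $\pi$ costs at least $2\rho\,2^{-k}J(\pi)$. Equality holds if all the free experiments come first. So in both parts, a successful learner finds an order with

$$J(\pi)\le(1+\gamma)\min J. \tag{A.12}$$

Suppose the learner uses at most $N$ samples. Let $T_i$ be the number of outcomes of $y_i$ that it sees. In (a), $\sum_iET_i\le T:=kN$. In (b), a run performs no more leaves $y_i$ than it has successful experiments $z_i$. It has $j$ or more of the latter with probability at most $2\rho\,2^{-j}$. So in (b), $\sum_iET_i\le T:=2\rho N$. In both parts it remains to prove

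$$T=\Omega\big(k(k+\ln(1/\delta))/\gamma^2\big).$$

We use three standard facts [12, Chapters 14 and 15]. The KL divergence between the learner's observations under $f$ and $f'$ is $\sum_iE_f[T_i]\,\mathrm{kl}(f_i,f_i')$. Pinsker's inequality gives $d_{\rm TV}\le\sqrt{\mathrm{KL}/2}$. The Bretagnolle–Huber inequality gives $P(U^c)+Q(U)\ge\frac12\exp(-\mathrm{KL}(P,Q))$ for every event $U$.

*The term $k^2/\gamma^2$.* Put $\theta=160\gamma\le1/2$. Choose a uniformly random half of the leaves to be *high*, with $f_i=(1+\theta)/(4k)$. The others are *low*, with $f_i=(1-\theta)/(4k)$. Call a high–low pair *inverted* if its low member comes first in $\pi$.

The products in (A.11) are at least $1/2$. Sorting by adjacent exchanges therefore gains at least $\theta/(4k)$ for each inverted pair. Since $\min J\le k$, an order satisfying (A.12) inverts at most $k^2/40$ of the $k^2/4$ pairs. A uniformly random high–low pair $(i,j)$ is thus inverted with probability at most $1/10+\delta\le1/5$.

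Let $f'$ be $f$ with entries $i$ and $j$ exchanged. The triples $(f,i,j)$ and $(f',j,i)$ have the same distribution. Hence the probability of inversion equals

$$\tfrac12E\big[\Pr\nolimits_f(j\text{ before }i)+\Pr\nolimits_{f'}(i\text{ before }j)\big]\ge\tfrac12(1-E\,d_{\rm TV}),$$

where $d_{\rm TV}$ compares the observations under $f$ and $f'$. So $E\,d_{\rm TV}\ge3/5$.

Each trial of $y_i$ or $y_j$ contributes at most $4\theta^2/k$ to the KL divergence, and $E[T_i+T_j]\le2T/k$. Pinsker's and Jensen's inequalities give $E\,d_{\rm TV}\le2\theta\sqrt T/k$. Therefore $T\ge k^2/(16\theta^2)$.

*The term $k\ln(1/\delta)/\gamma^2$.* Now put $\theta=3\gamma$. Let $f_1=1/2+\theta$, and let $f_i=1/2$ for $i\ge2$. For each $i\ge2$, let $f^{(i)}$ be $f$ with its $i$th entry raised to $1/2+2\theta$.

In all these instances $\min J\le2$. By (A.11), an order that does not begin with the leaf most likely to fail loses at least $\theta>2\gamma$, and so violates (A.12). Thus the output begins with $y_1$ with probability at least $1-\delta$ under $f$, and at most $\delta$ under $f^{(i)}$.

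Since $\mathrm{kl}(1/2,1/2+2\theta)\le32\theta^2$, the Bretagnolle–Huber inequality gives $32\theta^2E_f[T_i]\ge\ln(1/(4\delta))$. Summing over $i\ge2$ yields

$$T\ge\frac{(k-1)\ln(1/(4\delta))}{288\gamma^2}.$$

As $k\ge2$ and $\delta\le1/10$, the two bounds on $T$ prove the theorem. $\square$

**Proof of Proposition 12.** We give one unconstrained structure for each omitted condition. In the first and third, every conclusive sequence has the result "success".

- *Without (M1).* Experiments $e_1,e_2,e_3$ have additive costs $1,1,M$. A sequence is conclusive if its first entry is a failure, or if it contains $e_3$.
- *Without (M2).* The result is the conjunction of $e_1$ and $e_2$. Sequences of length $0,1,2$ cost $0,1,1+M$ respectively.
- *Without (M3).* There are two experiments $e_1,e_2$, and every nonempty sequence is conclusive. Costs are additive, with a failure costing $1$ and a success $1+M$.

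In each structure, the best strategy that begins with $e_i$, for $i\in\{1,2\}$, costs $1+Mp_{e_i}$. In the first structure, beginning with $e_3$ costs $M\ge3$.

Let $(p_{e_1},p_{e_2})$ be either $(2/M,0)$ or $(0,2/M)$, and let $p_{e_3}=0$. Then $\mathrm{OPT}=1$, and any wrong first experiment gives expected cost at least $3$. So the learner must identify the instance with probability at least $3/4$. The two distributions of $N$ samples are at total variation distance at most $2N/M$. Hence $2N/M\ge1/2$. $\square$
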